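# The minimax price of multiple robustness in two-sample instrumental variable estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sample instrumental variable (IV) methods combine an IV-outcome sample with a separate IV-exposure sample. Sun (2018) gave an estimator that uses four working models and is root-$n$ consistent if any one of three pairs of them is correct. This paper determines what can be achieved under every pattern of correct and incorrect working models. Suppose the regressions are $s$-Hölder in $d$ covariates, with $s\le 1$ and $s<d/2$, and sampling is restricted only by positivity. We show that the minimax rate over any union of fully specified working models is $n^{-r}$, where an explicit rule selects $r$ among
$$\frac12,\qquad \frac{2s}{2s+d},\qquad \max\Big\{\frac{2s}{4s+d},\frac{4s}{2s+3d}\Big\},\qquad \frac{4s}{2s+3d}.$$
The triply robust model is the unique largest union with the root-$n$ rate. Beyond it, a union of two working models can be harder than either by a power of $n$. New matching estimators attain every rate, without logarithmic loss. We also find the minimax exponent of general $K$-sample data combination for all $s\le2$.

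KEY WORDS: data fusion, instrumental variable, minimax rate, multiply robust, statistical matching

## 1 Introduction

An instrumental variable (IV) $Z$ can identify the effect of an exposure $A$ on an outcome $Y$ even when no data set records both (Klevmarken 1982, Angrist & Krueger 1992). The two samples usually differ in their distributions of $Z$ and the covariates $X$, and much work has gone into correcting for this (Inoue & Solon 2010, Graham et al. 2016, Shu & Tan 2018, Kasenally et al. 2026).

Sun (2018) organized the problem around four nuisance functions: the sampling probability $\pi$, the exposure regression $h$, the covariate effect $\omega$ and the instrument distribution $f$. His triply robust estimator is root-$n$ consistent if the working models for $(\pi,\omega)$, $(h,\omega)$ or $(\pi,f)$ are correct. Sun & Miao (2022) and Graham et al. (2024) extend the efficiency theory. These results give sufficient conditions for root-$n$ inference. They do not say whether another estimator could be more robust, or what can be learned when only one working model is correct and the analyst does not know which.

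In this paper we answer both questions by finding the minimax rate over every union of the working models (Result 3). For illustration, take Lipschitz regressions and ten covariates.

- The rate is $n^{-1/2}$ in the triply robust model, and in no larger union.
- It is $n^{-1/6}$ if $h$ is known to be correct, and also if $\omega$ is known to be correct.
- It is $n^{-1/7}$ if one of these two is correct but we do not know which.
- It is $n^{-1/8}$ if neither $\pi$, $h$ nor $\omega$ can be trusted, even for an instrument randomized with known probabilities. With linked data such an instrument gives $n^{-1/2}$.

The closest earlier work is as follows. Robins & Ritov (1997) showed that ancillary sampling probabilities can be indispensable for uniform inference. Robins et al. (2007) raised the question of the rate at which robustness to many models is possible. Drawing on Robins et al. (2008), they reported that it is often slower than $n^{-1/2}$. Rates for comparisons of two groups are given by Robins et al. (2009) and, for discrete covariates, Zeng et al. (2024). For rough designs, Dobriban et al. (2026) introduced two-scale matching, and Aronow & Lopatto (2026) proved lower bounds by matching density-weighted moments. Hou & Li (2026) obtained corresponding results for conditional treatment effects. We use both ideas. Our two-group exponent is a formal limit of that of Hou & Li (2026), and we do not claim it as new. The contributions here are the classification of unions and the results for more than two groups.

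Section 2 gives the assumptions. Section 3 treats general $K$-sample data combination, and section 4 treats multiple robustness in the two-sample IV model. Section 5 states what remains open. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Full data setting

Let $V=(X,Z)$ with $X\in[0,1]^d$ and $Z\in\{0,1\}$, and let $0\le A\le1$ and $|Y|\le1$. Write $h_z(x)=h(x,z)=E(A\mid X=x,Z=z)$ and $f(z\mid x)=P(Z=z\mid X=x)$. Let $H^s(\Lambda)$ be the class of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$. We assume:

A1. *Structural model:* $E(Y-\beta A\mid V)=\omega(X)$ almost surely, where $|\beta|\le2$.

A2. *Relevance:* $h_1-h_0\ge\gamma$, for a fixed $\gamma\in(0,1/2)$.

A3. *Smoothness:* $h_0,h_1,\omega\in H^s(\Lambda)$.

Assumption A1 is the structural mean model of Sun (2018) with a constant effect.

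### 2.2 Two-sample missing data setting

We observe $n$ i.i.d. records $O=(R,RY,(1-R)A,V)$, and write $\pi(V)=P(R=1\mid V)$.

A4. *Positivity:* $P(R=r,Z=z\mid X)\ge\rho$ for all $r,z$, for a fixed $\rho\in(0,1/4)$.

A5. *Ignorability:* $R\perp(Y,A)\mid V$.

Let $\mathcal M$ be the model A1–A5. It places no further restriction on $\pi$, $f$ or the law of $X$.

The analyst supplies fixed working functions $\tilde\pi,\tilde f,\tilde h,\tilde\omega$. The first two take values in $[\rho,1-\rho]$. The last two satisfy A3, with $0\le\tilde h\le1$ and $|\tilde\omega|\le3$. For $C\subset\{\pi,h,\omega,f\}$, let $\mathcal M_C$ be the submodel in which the working functions listed in $C$ are correct. Thus
$$\mathcal M_{\rm triply}=\mathcal M_{\{\pi,\omega\}}\cup\mathcal M_{\{h,\omega\}}\cup\mathcal M_{\{\pi,f\}}.$$

We say that a model has *rate* $n^{-r}$ if $\inf_{\hat\beta}\sup_P E(\hat\beta-\beta)^2\lesssim n^{-2r}$ for every choice of working functions, and the reverse inequality holds for the choice
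$$\tilde\pi=\tilde f=1/2,\qquad \tilde h_z=1/4+z/2,\qquad\tilde\omega=0.\tag{1}$$
The lower bounds therefore also apply to any parametric working models that contain (1). Throughout, $n$ is large, and the constants in $\lesssim$ do not depend on $n$, on $P$ or on the working functions.

## 3 General $K$-sample minimax rate

Consider records $(X,S,U,T)$, where $S\in\{0,1,\dots,K\}$ labels the source and records with $S=0$ are unused. For $1\le j\le K$, assume that $P(S=j\mid X)\ge\rho$, where now $0<\rho<1/K$, and that
$$m_j(x)=E(U-\beta T\mid S=j,X=x),\qquad t_j(x)=E(T\mid S=j,X=x)$$
belong to $H^s(\Lambda)$. Assume that $|U|,|T|,|\beta|\le B$, where $B\ge1\ge\gamma$, and that almost surely
$$\sum_{j=1}^K m_j(X)=0,\qquad\sum_{j=1}^K t_j(X)\ge\gamma.\tag{2}$$

The two-sample IV model has $K=4$. Its sources are the four values of $(R,Z)$, with $U=(2Z-1)RY$ and $T=(2Z-1)(1-R)A$. Linked IV data have $K=2$. Difference-in-differences with a constant effect has $K=4$ for repeated cross sections and $K=2$ for panels.

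Define $r_K=1/2$ if $s\ge d/2$, and otherwise
$$r_K=\frac{Ks}{2s+(K-1)d}\quad(s\le1),\qquad r_K=\frac{1+(K-1)s}{2+(K-1)d}\quad(s\ge1).$$

To construct an estimator, let $\Phi(x)\in\mathbb R^p$ list the monomials of degree less than $s$, and let $k=K(2Kp+1)$. Divide $[0,1]^d$ into at most $n/(2k)$ cubes of side $\ell\asymp n^{-1/d}$. Split the records in each cube, in order of index, into *batches* of size $k$, and discard the remainder. This gives at least $n/(2k)$ batches.

Rescale each cube to $[0,1]^d$, and set $\epsilon=n^{-r_K}$ and $\eta=1\wedge(\epsilon/\ell^s)^{1/(s\wedge1)}$. Call a batch *matched* if it contains records $i_1,\dots,i_K$ from sources $1,\dots,K$ and, for each $j$, there are coefficients $v_{ji}$ on its source-$j$ records such that
$$\|X_{i_j}-X_{i_1}\|_\infty\le\eta,\qquad\sum_i|v_{ji}|\le\eta,\qquad\Phi(X_{i_j})+\sum_iv_{ji}\Phi(X_i)=\Phi(X_{i_1}).\tag{3}$$
In each matched batch choose one solution by a fixed rule that uses only $(X,S)$. Give its source-$j$ records the weights $w_i=1(i=i_j)+v_{ji}$, and give all remaining records weight zero. Let $\hat\beta^{(K)}$ minimize $|\sum_iw_i(U_i-\beta'T_i)|$ over $|\beta'|\le B$. When $s\le1$ we may take $v=0$, so the estimator simply uses close $K$-tuples.

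**Result 1** *For every $s>0$, $E(\hat\beta^{(K)}-\beta)^2\lesssim n^{-2r_K}$ uniformly over model (2).*

**Result 2** *Let $K\ge2$, and let $\mathcal R_n$ be the minimax mean squared error in model (2).*

*(i) If $s\le1$ or $s\ge d/2$, then $\mathcal R_n\gtrsim n^{-2r_K}$.*

*(ii) If $1<s\le2$, then $\mathcal R_n\gtrsim n^{-2r_K-\iota}$ for every $\iota>0$.*

*(iii) If $2<s<d/2$, then (ii) holds with $r_K$ replaced by $(2K-1)s/\{2s+2(K-1)d\}$, which is less than $1/2$.*

Thus $r_K$ is the minimax exponent for all $s\le2$. In that range, if $s<d/2$, each additional source costs a power of $n$.

## 4 Multiple robustness in the two-sample IV model

### 4.1 The rate in every union model

Let $r_*=\max\{2s/(4s+d),\,r_4\}$. When $s\le1$ and $s<d/2$ we have $r_4\le r_*<r_2<1/2$, and $r_*>r_4$ exactly when $d>6s$.

**Result 3** *Let $s\le1$ and $s<d/2$, and let $\mathcal C$ be any nonempty family of subsets of $\{\pi,h,\omega,f\}$. The union $\bigcup_{C\in\mathcal C}\mathcal M_C$ has rate $n^{-r}$, where $r$ is given by the first line that applies.*

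| | Condition on $\mathcal C$ | $r$ | Largest such unions |
|---|---|---|---|
| (i) | every $C$ contains $\{\pi,\omega\}$, $\{h,\omega\}$ or $\{\pi,f\}$ | $1/2$ | $\mathcal M_{\rm triply}$ |
| (ii) | every $C$ meets $\{\pi,h\}$, or every $C$ meets $\{\pi,\omega\}$ | $r_2$ | $\mathcal M_\pi\cup\mathcal M_h$ and $\mathcal M_\pi\cup\mathcal M_\omega$ |
| (iii) | every $C$ meets $\{\pi,h,\omega\}$ | $r_*$ | $\mathcal M_\pi\cup\mathcal M_h\cup\mathcal M_\omega$ |
| (iv) | none of the above | $r_4$ | $\mathcal M$ |

Line (iii) is the price of robustness. Each of $\mathcal M_h$ and $\mathcal M_\omega$ has rate $n^{-r_2}$, but they require different matched pairs. To choose between them one must test $\tilde h$, and $n^{-2s/(4s+d)}$ is the usual detection limit for such a test (Ingster & Suslina 2003). When $d\le6s$, knowing that one of $\tilde\pi,\tilde h,\tilde\omega$ is correct does not improve the rate at all.

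### 4.2 Rate optimal estimation

Line (iv) is attained by $\hat\beta^{(4)}$, and so is line (iii) when $d\le6s$. Line (i) is attained by the estimating function of Sun (2018), with a safeguard against a small slope. We now describe the estimators for the remaining cases.

Put $\tilde\pi_1=\tilde\pi$, $\tilde\pi_0=1-\tilde\pi$ and $I_{rz}=1(R=r,Z=z)/\tilde\pi_r(V)$. For a prediction $g$ of the exposure, let
$$e_z(O;\beta',g)=I_{1z}\{Y-\beta'g-\tilde\omega(X)\}-\beta'I_{0z}(A-g).$$
Form batches $(O_1,\dots,O_4)$ as in section 3 with $k=4$. Subdivide each cube into *cells* of side $\asymp\epsilon^{1/s}$ in the original scale, where $\epsilon$ is specified below. Let $\mathbb A$ be the average over batches in which $X_1$ and $X_2$ share a cell, set to zero if there are none. Let $J$ indicate that $(R_3,Z_3,R_4,Z_4)=(0,1,0,0)$. Define
$$\begin{aligned}
L_1(\beta')&=\mathbb A\big[e_1(O_1;\beta',\tilde h)I_{10}(O_2)-e_0(O_1;\beta',\tilde h)I_{11}(O_2)\big],\\
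L_2(\beta')&=\mathbb A\big[I_{11}(O_1)I_{01}(O_2)\{Y_1-\tilde\omega(X_1)-\beta'A_2\}\big],\\
L_3(\beta')&=\mathbb A\big[J\{e_1(O_1;\beta',A_3)I_{10}(O_2)-e_0(O_1;\beta',A_4)I_{11}(O_2)\}\big],
\end{aligned}$$
and let $\hat\beta_i$ minimize $|L_i|$ over $[-2,2]$. The squared misspecification of $\tilde\pi$ and $\tilde h$ is estimated by
$$\begin{aligned}
\hat\tau_\pi&=\mathbb A\sum_z(I_{1z}-I_{0z})(O_1)\,(I_{1z}-I_{0z})(O_2),\\
\hat\tau_h&=\mathbb A\sum_z\{I_{0z}(A-\tilde h)\}(O_1)\,\{I_{0z}(A-\tilde h)\}(O_2).
\end{aligned}$$
With $C_0$ the constant in (7) of the appendix, the estimators are as follows.

- For $\mathcal M_\pi\cup\mathcal M_h$, take $\epsilon=n^{-r_2}$ and use $\hat\beta_1$.
- For $\mathcal M_\pi\cup\mathcal M_\omega$, take $\epsilon=n^{-r_2}$ and project $\hat\beta_2$ onto the interval $\hat\beta_3\pm C_0\ell^s(\hat\tau_\pi)_+^{1/2}$.
- For $\mathcal M_\pi\cup\mathcal M_h\cup\mathcal M_\omega$ with $d>6s$, take $\epsilon=n^{-r_*}$ and project $\hat\beta_2$ onto the interval $\hat\beta_1\pm C_0(\hat\tau_\pi\wedge\hat\tau_h)_+^{1/2}$.

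These guarantees can be combined by the method of Lepski (1991), up to one choice that the analyst cannot avoid.

**Result 4** *Under the conditions of Result 3, let $a_n\to\infty$, and let $\mathcal N$ be either $\mathcal M_\pi\cup\mathcal M_h$ or $\mathcal M_\pi\cup\mathcal M_\omega$. A single estimator has error*
$$O_p(n^{-1/2}),\qquad O_p(a_nn^{-r_2}),\qquad O_p(a_nn^{-r_*}),\qquad O_p(a_nn^{-r_4})$$
*uniformly on $\mathcal M_{\rm triply}$, $\mathcal N$, $\mathcal M_\pi\cup\mathcal M_h\cup\mathcal M_\omega$ and $\mathcal M$, respectively. For the working functions (1), no estimator has error $o_p(n^{-r_*})$ uniformly on both $\mathcal M_h$ and $\mathcal M_\omega$.*

### 4.3 Higher smoothness

**Result 5** *(i) If $s<d/2$, a union has rate $n^{-1/2}$ if and only if it satisfies line (i) of Result 3. If $s\ge d/2$, every union has rate $n^{-1/2}$.*

*(ii) Let $1<s\le2$. Up to a factor $n^{o(1)}$ in the lower bound, $\mathcal M$ has rate $n^{-r_4}$, and $\mathcal M_C$ has rate $n^{-r_2}$ whenever $C$ meets $\{\pi,h,\omega\}$ but contains none of the three pairs in line (i).*

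**Remark 1** Sun (2018) noted that his estimator fails under $\mathcal M_{\{h,f\}}$, and recovered this case by assuming $R\perp Z\mid X$. Result 5 shows that under A5 alone no estimator is uniformly root-$n$ consistent there when $s<d/2$. Here, as in that paper, $f$ is the instrument distribution in the pooled population.

**Remark 2** First-order theory does not detect these differences. Knowing $\pi$ leaves the efficiency bound unchanged (Sun 2018), yet it improves the exponent from $r_4$ to $r_2$.

## 5 Discussion

We have classified the minimax rates of all unions of working models in the two-sample IV problem for $s\le1$, and shown that triple robustness is maximal for every $s<d/2$.

Several questions remain. For $1<s<d/2$ we have not determined the exact exponent of general unions or of $\mathcal M_f$. For $2<s<d/2$, Results 1 and 2 leave a gap. The upper bounds are proved for fixed working functions, and fitted working models would need further identification conditions. The lower bounds use rough sampling probabilities and discrete covariate laws, so smoothness assumptions on the design may give faster rates.

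## Appendix

For the batch estimators we condition on the cube containing each record. The batches are then independent, and the records within a batch are i.i.d. We also use the following elementary fact.

$(\ast)$ If $|L(\beta')-(\beta-\beta')S_0|\le\Delta$ on an interval containing $\beta$, with $S_0>0$, then every minimizer of $|L|$ on that interval is within $2\Delta/S_0$ of $\beta$.

**Lemma A1** *Each batch of section 3 is matched with probability $\gtrsim\eta^{d(K-1)}$.*

Proof: Let $\nu$ be the law of the rescaled $X$ in the cube. Tag a source-$j$ record with $j$ with probability $\rho/P(S=j\mid X)$, and leave it untagged otherwise. The tag is independent of $X$. With probability $\rho^k$ the tags follow a prescribed pattern with $2Kp+1$ records from each source. Given this event the covariates are i.i.d. with law $\nu$. Call one record of each source its candidate, and the others its helpers.

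Let $\mathcal K_j$ be the absolutely convex hull of the vectors $\Phi(X_i)$ of the source-$j$ helpers. Put $\mathcal K=\bigcap_j\mathcal K_j$ and $\mathcal X=\{x:\Phi(x)\in p\mathcal K\}$.

From any finite list of vectors in $\mathbb R^p$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector in the list is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, an independent draw $X$ from $\nu$ has $\Phi(X)\notin p\mathcal K_j$ with probability at most $p/(2Kp+1)$. Hence $E\nu(\mathcal X)\ge1/2$.

The set $\mathcal X$ splits into $N\lesssim\eta^{-d}$ parts, within each of which $\|x-x'\|_\infty\le\eta$ and $\Phi(x)-\Phi(x')\in\eta\mathcal K$.

- If $s\le1$, then $\Phi$ is constant and a grid suffices.
- If $s>1$, the second requirement implies the first, because $\mathcal K\subset[-1,1]^p$ and $\Phi$ contains the coordinates.
- If $1<s\le2$, then $\Phi(\mathcal X)$ lies in an affine space of dimension $d$, and the volumetric covering bound for the norm of $\mathcal K$ applies.
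- If $s>2$, use John's theorem to make this norm Euclidean up to a factor $\sqrt p$. A semialgebraic set of dimension at most $d$ in a unit ball is covered by $\lesssim\eta^{-d}$ balls of radius $\eta$, with a constant depending only on the ambient dimension and on the number and degrees of its defining polynomials (Yomdin & Comte 2004, chapter 5). These quantities are bounded here.

If all $K$ candidates fall in one part, then (3) holds. Given the helpers, this has probability at least $\nu(\mathcal X)^KN^{1-K}$. Jensen's inequality completes the proof. ∎

**Proof of result 1:**

On a rescaled cube, a function $g\in H^s(\Lambda)$ is a polynomial of degree less than $s$ plus a remainder. The remainder has size $\lesssim\ell^s$ and increments $\lesssim\ell^s\|x-x'\|^{s\wedge1}$. By (3), the source-$j$ weights in a matched batch therefore reproduce $g(X_{i_1})$ with error $\lesssim\ell^s\eta^{s\wedge1}\le\epsilon$.

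Suppose there are $G\ge1$ matched batches. By (2), given all the $(X_i,S_i)$, the function $G^{-1}\sum_iw_i(U_i-\beta'T_i)$ has mean $(\beta-\beta')S_0+O(\epsilon)$ with $S_0\ge\gamma$. Its intercept and slope have variance $\lesssim1/G$. By $(\ast)$, the conditional risk is $\lesssim\epsilon^2+1/(G+1)$, and this also holds when $G=0$.

By Lemma A1, $G$ dominates a binomial variable with mean $\gtrsim n\eta^{d(K-1)}\gtrsim\epsilon^{-2}$. Hence $E\{1/(G+1)\}\lesssim\epsilon^2$. ∎

**Notation for the lower bounds.** A *sign model* consists of a finite set of $M$ sites in $[0,1]^d$, weights $q(j,x)$ with $|\log q|\le\tau\le\log2$, and functions $\mu_j$ with $|\mu_j|\le1/2$. A record has $(S,X)=(j,x)$ with probability proportional to $q(j,x)$, and carries a sign $W=\pm1$ with mean $\mu_j(x)$.

A *configuration* $D$ is a multiset of pairs $(j,x)$. Write $q^D=\prod_{(j,x)\in D}q(j,x)$. For random $q$, let $E^DG=E(Gq^D)/E(q^D)$, which is expectation under the law *tilted* by $q^D$. Given a prior $\Pi$ on $(q,\mu)$, let $\Pi^D$ be the law of the signs at $D$ when $\mu$ is drawn from the tilted prior.

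For two mixtures of independent signs, with random mean vectors $\mu$ and $\mu'$ coupled in any way, convexity of the Kullback–Leibler divergence gives
$$\mathrm{KL}\le2E\sum_i(\mu_i-\mu_i')^2.\tag{4}$$

Let $\lambda=4n/(KM)$. Below, a random $D$ has independent Poisson counts with means $\lambda q(j,x)$, and all bounds are uniform in $q$. The expected number of ordered $k$-tuples of distinct records at prescribed positions is at most $(2\lambda)^k$.

**Lemma A2** *Suppose $\Pi_0$ and $\Pi_1$ give $q$ the same law, and $\sup_qE\,\mathrm{TV}(\Pi_0^D,\Pi_1^D)\le1/4$. Then every test between their supports, based on $n$ records, errs with probability at least $1/4$ under some law in these supports.*

Proof: Reweight both priors by $\exp\{\lambda\sum q(j,x)\}$. This keeps their supports and cancels the exponential factor of the Poisson likelihood. Then $D$ has the same law under both, and given $D$ the signs have law $\Pi_i^D$. The two mixtures are thus within $1/4$ in total variation. The total intensity is at least $2n$, so with probability tending to one there are at least $n$ records. In that event, $n$ of them chosen at random form an i.i.d. sample. ∎

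Consequently, if $\beta$ differs by $\Delta$ between the two supports, the minimax risk is $\gtrsim\Delta^2$.

**Lemma A3** *Let $\mathcal H\subset\mathbb R^K$ be a linear subspace that contains $\mathbf 1$ and on which no two coordinates are proportional. Given $\tau>0$, there is $\kappa>0$ with the following property. Whenever $\|c-\mathbf 1\|_\infty\le\kappa$ and $|e|\le\kappa$, there is a random pair $(q,a)\in\mathcal H\times[-2K,2K]^K$ with $|\log q_j|\le\tau$ and $c^Ta=e$, such that neither the law of $q$ nor*
$$E\,P(q,q_1a_1,\dots,q_Ka_K)$$
*depends on $(c,e)$, for any polynomial $P$ of degree at most $K-1$.*

Proof: Let $\mathcal V$ be the space of polynomials in $(q,y)\in\mathcal H\times\mathbb R^K$ of degree at most $K-1$ that vanish at $y=0$. Suppose that $P\in\mathcal V$ is a function of $q$ alone on the set $\sum_jy_j/q_j=0$. Then it vanishes on that set. It is therefore divisible, over the field of rational functions of $q$, by
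$$\sum_jy_j\prod_{i\ne j}q_i.$$
The coefficients of this linear form in $y$ have no common factor. By Gauss's lemma it divides $P$ as a polynomial. Its degree is $K$, so $P=0$.

Take a finite grid for $q$ in $\mathcal H$ with $|\log q_j|\le\tau$, and a finite grid containing $0$ for $(a_1,\dots,a_{K-1})$ in $[-1,1]^{K-1}$. Choose each large enough to determine polynomials of degree $K-1$. Define $a_K$ by $c^Ta=e$.

Let $\mathsf M(c,e)$ have one column for each point of the product grid. Its rows are the indicators of the values of $q$, together with a basis of $\mathcal V$ evaluated at $y_j=q_ja_j$. By the first paragraph, $\mathsf M(\mathbf 1,0)$ has full row rank. Let $\mathsf p_0$ be the uniform probability vector. By continuity, the equation $\mathsf M(c,e)\mathsf p=\mathsf M(\mathbf 1,0)\mathsf p_0$ has a positive solution when $\kappa$ is small. This solution is the required law. ∎

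The next lemma is needed only for $s>1$. It lets the nuisance functions behave, up to any fixed number of moments, as if they had been chosen after seeing the design.

**Lemma A4** *Given $m$ and $\tau>0$, there is $\kappa\in(0,1)$ with the following property. Let $Q$ be a cube of side $\ell$ containing finitely many sites, and let $0<\delta\le\ell$. For each configuration $D$ in $Q$ there are $F(D)\in[0,1]$ and affine functions $P_1^D,\dots,P_K^D$ such that:*

*(a) $F(D)+\sum_jP_j^D=1$, and $P_j^D$ vanishes at every source-$j$ record.*

*(b) $F(D)=0$ if some source is absent, or if two sources have exactly one record each and these are at least $\delta$ apart.*

*Moreover, let $\bar e>0$. For every input $|e|\le\kappa\bar e$ there are random weights $q$ on $Q$, random affine functions $\phi_j$ and a random number $e'$ with*
$$|\log q|\le\tau,\qquad\sum_j\phi_j+e'=e,\qquad|e'|\le\bar e,\qquad\sup_Q|\phi_j|\lesssim\bar e\ell/\delta.$$
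*The law of $q$ does not depend on $e$, and:*

*(c) If $|D|\le m$, the $E^D$-moments of order at most $m$ of the coefficients of $(\phi_1,\dots,\phi_K,e')$ equal the ordinary moments of*
$$\big(\xi_1+eP_1^D,\ \dots,\ \xi_K+eP_K^D,\ \xi'+eF(D)\big).$$
*Here $(\xi_1,\dots,\xi_K,\xi')$ obeys the same size bounds and has a law free of $e$ and $D$.*

Proof: Rescale $Q$ to the unit cube and put $\eta=\delta/\ell$.

*Step 1.* Call $\psi(D)$ *representable* if, for every $\tau'>0$, there are random weights $q$ with $|\log q|\le\tau'$ and a bounded variable $G$ such that $E^DG=\psi(D)$ for all $|D|\le m$. The bound on $G$ must be uniform in $\eta$ and the sites. Independent pairs $(q_i,G_i)$ stay independent when tilted by $\prod_iq_i^D$. Hence sums and products of representable functions are representable, and finitely many of them can share one $q$.

Let $n_j$ count the source-$j$ records. Any fixed function of $(n_1,\dots,n_K)$ is representable. To see this, take $q(j,x)=q_j$, independent and uniform on $[1,e^{\tau'}]$. The monomials in these variables are linearly independent, so a polynomial $G$ solves the required equations.

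Next suppose $n_j=n_k=1$, with records at $x_j$ and $x_k$. Consider $\int g_u(x_j)g'_u(x_k)\,\varpi(du)$, where $|g_u|,|g'_u|\le1$ and $\varpi$ is a positive measure of bounded mass $|\varpi|$. Draw $u$ from $\varpi/|\varpi|$ and independent fair signs $\varsigma,\varsigma'$. For a small $t>0$ set
$$q(j,x)=1+t\varsigma g_u(x),\qquad q(k,x)=1+t\varsigma'g'_u(x),\qquad G=|\varpi|\varsigma\varsigma'/t^2,$$
with all other weights equal to one. When $n_j=n_k=1$, we have $Eq^D=1$ and $E^DG$ equals the integral. So the integral, multiplied by $1(n_j=n_k=1)$, is representable.

*Step 2.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $\|y\|\le1/2$ and zero for $\|y\|\ge1$. Put $\upsilon(y)=\{1-\chi(y)\}y/\|y\|^2$. Then
$$\upsilon(y)=\sum_{i\ge0}2^{-i}\upsilon_0(2^{-i}y),\qquad\upsilon_0(y)=\{\chi(y/2)-\chi(y)\}y/\|y\|^2,$$
and $\upsilon_0$ is smooth with compact support. So $\chi$ and $\upsilon$ have integrable Fourier transforms, whose $L_1$ norms are unchanged by dilation.

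For each pair $j<k$ with $n_j=n_k=1$, put $y=x_k-x_j$ and
$$P_j(x)=\eta^{-1}\langle x-x_j,\upsilon(y/\eta)\rangle,\qquad P_k(x)=\eta^{-1}\langle x_k-x,\upsilon(y/\eta)\rangle,\qquad F=\chi(y/\eta),$$
with the other $P_i$ zero. For any other pair put $F=1$ and all $P_i=0$. Add one further system: if some source is absent, put $P_j=1$ for the first absent source; otherwise put $F=1$; set its remaining entries to zero.

Each system satisfies (a). By Fourier inversion and Step 1, its $F$ and the coefficients of its $\eta P_i$ are representable. Number the systems by $u$ and define
$$F=\prod_uF^{(u)},\qquad P_j^D=\sum_uP_j^{(u)}\prod_{u'<u}F^{(u')}.$$
Then (a) holds by telescoping, and (b) holds by construction. Let $\psi(D)$ be the vector consisting of $F$ and the coefficients of $\eta P_2^D,\dots,\eta P_K^D$. Its coordinates are representable.

*Step 3.* Let $\xi$ be uniform on the cube $[-1,1]^{\dim\psi}$. Let $p_0=1,p_1,\dots$ be an orthonormal basis of the polynomials of degree at most $m$ under this law. For $i\ge1$,
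$$Ep_i(\xi+v)=\sum_{1\le|\alpha|\le m}c_{i\alpha}v^\alpha.$$
Let $G_\alpha$ represent $\psi^\alpha$ with a common $q$, and put $t=e/\bar e$. Given $(q,G)$, draw $\zeta$ with density
$$1+\sum_{i\ge1}p_i(\zeta)\sum_\alpha c_{i\alpha}t^{|\alpha|}G_\alpha$$
relative to the uniform law. This is positive when $|t|\le\kappa$ and $\kappa$ is small. Then $E^Dp_i(\zeta)=Ep_i\{\xi+t\psi(D)\}$ for all $i$.

Take $e'$ to be $\bar e$ times the first coordinate of $\zeta$. Take the coefficients of $\phi_2,\dots,\phi_K$ to be $\bar e/\eta$ times the remaining coordinates, and put $\phi_1=e-e'-\sum_{j\ge2}\phi_j$. This gives (c). ∎

Now fix $\theta\in\mathbb R^K$ and $\tau,\Lambda'>0$. Call a sequence $b\to0$ *hidden* if two priors satisfy the conditions of Lemma A2, have $\mu_j\in H^s(\Lambda')$ and $\sup|\mu_j|\to0$, and at every site satisfy
$$\sum_j(1+b'\theta_j)\mu_j(x)=b',\tag{5}$$
with $b'=0$ under $\Pi_0$ and $b'=b$ under $\Pi_1$.

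**Lemma A5** *Let $K\ge2$ and $s<d/2$.*

*(i) For small $c_0>0$, the sequence $b=c_0n^{-Ks/\{2s+(K-1)d\}}$ is hidden. The vectors $q(\cdot,x)$ can be taken in any subspace $\mathcal H$ as in Lemma A3.*

*(ii) Let $s>1$, $\sigma=s\wedge2$ and $r=\{1+(K-1)\sigma\}/\{2+(K-1)\sigma d/s\}$. Then $b=n^{-r-K\iota}$ is hidden for every sufficiently small $\iota>0$.*

Proof of (i): Put $\epsilon=b/c_0$, and take the sites on a grid of spacing $\asymp\epsilon^{1/s}$. At each site independently, draw $(q,a)$ from Lemma A3 and set $\mu=ba/\kappa$. Use $(c,e)=(\mathbf 1,0)$ under $\Pi_0$ and $(c,e)=(\mathbf 1+b\theta,\kappa)$ under $\Pi_1$. Then (5) holds. Extending $\mu$ by disjoint smooth bumps gives a Hölder constant $\lesssim c_0$.

The sites remain independent after tilting. At a site with $N$ records, the probability of a given sign pattern is
$$E\prod_{i=1}^N\{q_{j_i}(1+W_i\mu_{j_i})/2\}\Big/E\prod_{i=1}^Nq_{j_i}.$$
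By Lemma A3 this is the same under both priors when $N<K$. Any other site contributes $\lesssim Nb^2$ to the divergence, by (4). Since $E\{N1(N\ge K)\}\lesssim\lambda^K$, the expected divergence is $\lesssim b^2M\lambda^K\asymp c_0^2$. Pinsker's inequality proves (i).

Proof of (ii): *Scales.* Put $\epsilon=n^{-r}$ and $y=n\epsilon^{d/s}$. We have $s/d<r<2s/d$, so $y$ is a negative power of $n$ and $y\ge1/n$. Also $n\epsilon^2y^{(K-1)\sigma}=1$. Choose powers of two $\ell_1>\dots>\ell_L>\Delta$, with $L$ bounded in $n$, such that
$$n\ell_1^d\asymp n^{-\iota},\qquad(\ell_{l-1}/\ell_l)^d\le n^\iota,\qquad\epsilon^{1/s}\le\ell_L<2\epsilon^{1/s},\qquad n\Delta^d\asymp y^\sigma.$$
Start from $[0,1]^d$ at level $0$. Divide each level-$(l-1)$ cube into cubes of side $2\ell_l$, and keep their concentric subcubes of side $\ell_l$ as the level-$l$ cubes. The sites form a grid of spacing $\Delta$ in the level-$L$ cubes. Thus $\lambda\asymp n\Delta^d$.

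Fix $m>1/\iota$. The probability that some level-1 cube has more than $m$ records is $\lesssim n^{1-m\iota}\to0$. We consider only configurations outside this event.

*Priors.* Give every level-1 cube an input $e_0\in\{0,b\}$. In each level-$l$ cube apply Lemma A4 with $\bar e=b\kappa^{-l}$ and $\delta_l=\epsilon\ell_l^{1-s}\le\ell_l$. Do this independently given the inputs, and pass $e'$ as the input to all subcubes. At level $L$, add $e'$ to $\phi_1$.

Extend each $\phi_j$ by a smooth cutoff supported in the doubled cube, and sum over all cubes to obtain $\bar\mu_j$. Then $\sum_j\bar\mu_j=e_0$ at every site. Level $l$ has amplitude $\lesssim(b/\epsilon)\ell_l^s$. Hence $\bar\mu_j$ has Hölder constant $o(1)$ and size $o(\ell_1^s)$.

Next draw $(q,a)$ from Lemma A3 at each site, with $\mathcal H=\mathbb R^K$, and put $\mu=\bar\mu+b\ell_1^sa$. Extend the added term by bumps of width $\Delta$. Its Hölder constant is $o(1)$, because $\epsilon^{d/s}\ell_1^d\lesssim y/n^2\le y^\sigma/n\asymp\Delta^d$. The total weight at a site is the product of its $L+1$ weights, each constructed with tolerance $\tau/(L+1)$. Define three priors:

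- $\Pi_0$ uses $e_0=0$, and $(c,e)=(\mathbf 1,0)$ at the sites.
- $\Pi'$ uses $e_0=b$, and $(c,e)=(\mathbf 1,0)$.
- $\Pi_1$ uses $e_0=b$, $c=\mathbf 1+b\theta$ and $e=-\theta^T\bar\mu(x)/\ell_1^s=o(1)$.

All three give $q$ the same law, and $\Pi_0$ and $\Pi_1$ satisfy (5). The law of each weight is free of its input. Tilting therefore preserves the order of construction and replaces each conditional law by its own tilt.

*Comparison of $\Pi'$ and $\Pi_1$.* The tilted law of $\bar\mu$ is the same under both. Conditioning on $\bar\mu$ and arguing as in (i) gives an expected divergence $\lesssim b^2n(n\Delta^d)^{K-1}\asymp(b/\epsilon)^2\to0$.

*Comparison of $\Pi_0$ and $\Pi'$.* Given $D$, the level-1 cubes are independent. In each of them, the probability of a sign pattern is the expectation of a polynomial of degree at most $m$ in the coefficients. Working from level $L$ up to level 1, replace each cube's output by the vector in Lemma A4(c), with independent copies of $\xi$. Each replacement is affine in the input. So the degree stays at most $m$ and the expectation is unchanged.

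By Lemma A4(a), the terms $P_j^D$ vanish at the source-$j$ records. After the replacements, the mean of a source-$j$ record lying in the cubes $Q_1\supset\dots\supset Q_L$ is therefore
$$\Xi+1(j=1)\,e_0\prod_lF(D\cap Q_l).$$
Here $\Xi=o(1)$, and its joint law across records does not depend on $e_0$. By (4), the divergence is $\lesssim b^2N_{\rm bad}$, where $N_{\rm bad}$ counts the level-$L$ cubes for which the product is nonzero.

*Counting.* Consider such a cube $Q_L$. By Lemma A4(b) it contains a record $x_j$ from every source. Let $l_j$ be the first level $l$ at which $Q_l$ contains only one source-$j$ record, with $l_j=L+1$ if there is none. Let $j_0$ minimize $l_j$. For each $j\ne j_0$:

- if $l_j\le L$, then $\|x_j-x_{j_0}\|<\delta_{l_j}$, by Lemma A4(b);
- if $l_j>1$, then $Q_{l_j-1}$ contains a second source-$j$ record.

Fix $j_0$ and the $l_j$, and bound the expected number of such tuples of records. The record $x_{j_0}$ contributes a factor $\lesssim n$. Put $u_l=n\ell_l^d\in[y,1]$, so that $n\delta_l^d=y^su_l^{1-s}$. Up to constants, each other source contributes
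$$\begin{cases}y^su_1^{1-s}+y^\sigma,&l_j=1,\\(y^su_l^{1-s}+y^\sigma)\,u_{l-1},&l_j=l\in\{2,\dots,L\},\\u_L^2,&l_j=L+1.\end{cases}$$
We have $y^su_l^{2-s}\le y^\sigma$, using $u_l\le1$ if $s\le2$ and $u_l\ge y$ if $s>2$. Each contribution is thus $\lesssim n^\iota y^\sigma$. Therefore
$$b^2EN_{\rm bad}\lesssim b^2n(n^\iota y^\sigma)^{K-1}=n^{-(K+1)\iota}\to0.$$
Pinsker's inequality and the triangle inequality prove (ii). ∎

**Proof of result 2:**

Take $U=W$, $T=1(S=1)$ and $\theta=0$. For small $\tau$, a sign model satisfying (5) belongs to model (2) with $\beta=b'$. Lemmas A2 and A5 give all the claims for $s<d/2$. For $s\ge d/2$, take uniform weights and compare $\mu=0$ with $\mu=(c_0n^{-1/2},0,\dots,0)$. ∎

**Proof of result 3:**

*Upper bound for line (i).* Let $g_{rz}(x)=E(I_{rz}\mid X=x)\in[\rho,1/\rho]$. By A1 and A5,
$$E\{e_z(O;\beta',\tilde h)\mid X\}=g_{1z}\{(\beta-\beta')h_z+\omega-\tilde\omega\}+\beta'(g_{1z}-g_{0z})(h_z-\tilde h_z).\tag{6}$$
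The last term vanishes if $\tilde\pi$ or $\tilde h$ is correct, and hence throughout $\mathcal M_{\rm triply}$. Let $L_a$ be the sample mean of $e_1$, and let $L_b$ be the sample mean of $\sum_z(2z-1)e_z/\tilde f(z\mid X)$. Minimize $|L_b|$ over $[-2,2]$ if its slope is at least $\gamma/2$ in absolute value, and minimize $|L_a|$ otherwise.

By (6), $EL_b(\beta)=0$ throughout $\mathcal M_{\rm triply}$. When $L_b$ is used, the error is at most $4|L_b(\beta)|/\gamma$, which has mean square $\lesssim1/n$. If $\tilde\pi$ and $\tilde f$ are correct, the expected slope of $L_b$ is at least $\gamma$ in absolute value, so $L_a$ is used with probability $\lesssim1/n$. In the other two submodels, $EL_a(\beta')=(\beta-\beta')E(g_{11}h_1)$ with $E(g_{11}h_1)\ge\rho\gamma$, and $(\ast)$ applies. The risk is thus $\lesssim1/n$.

*Upper bounds for lines (ii)–(iv).* Result 1 with $K=4$ gives line (iv), and line (iii) when $d\le6s$. In the remaining cases $\epsilon^{1/s}\lesssim\ell$.

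Let $\sum'$ run over the batches and over the cells of each batch's cube. For a cell, let $p_c$ be its probability given the cube, and let $G_{rz}$ be the integral of $g_{rz}$ over it under the same law. Then $G_{rz}\asymp p_c$. By Cauchy–Schwarz, the expected number of batches entering $\mathbb A$ is
$$\Gamma=\sum\nolimits'p_c^2\gtrsim n\epsilon^{d/s}/\ell^d\asymp n^2\epsilon^{d/s}.$$
Let $\hat\Gamma$ be the realized number. Each of $\hat\tau_\pi$, $\hat\tau_h$, and the intercepts and slopes of the $L_i$, has the form $\Sigma/(\hat\Gamma\vee1)$ with $|\Sigma|\lesssim\hat\Gamma$. Both $\Sigma$ and $\hat\Gamma$ have variance $\lesssim\Gamma$. Hence all these statistics lie within $\nu$ of their targets $E\Sigma/\Gamma$, for a random $\nu$ with $E\nu^2\lesssim1/\Gamma$.

The targets of $\hat\tau_\pi$ and $\hat\tau_h$ are
$$\tau_\pi=\Gamma^{-1}\sum\nolimits'\sum_z(G_{1z}-G_{0z})^2,\qquad\tau_h=\Gamma^{-1}\sum\nolimits'\sum_zG_{0z}^2\bar a_z^2,$$
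where $\bar a_z$ is the $g_{0z}$-weighted cell average of $h_z-\tilde h_z$. Both are bounded. Moreover $\tau_\pi=0$ on $\mathcal M_\pi$ and $\tau_h=0$ on $\mathcal M_h$.

Now integrate (6) over a cell, on which $h,\tilde h,\omega,\tilde\omega$ vary by $O(\epsilon)$. The terms in $\omega-\tilde\omega$ cancel up to this error, and the target of $L_1(\beta')$ is
$$\frac{\beta-\beta'}{\Gamma}\sum\nolimits'G_{11}G_{10}(h_1-h_0)+\frac{\beta'}{\Gamma}\sum\nolimits'\sum_z(2z-1)(G_{1z}-G_{0z})G_{1,1-z}\bar a_z+O(\epsilon),$$
with $h$ evaluated at cell centers. The coefficient of $\beta-\beta'$ is bounded below. By Cauchy–Schwarz the second term is $\lesssim(\tau_\pi\tau_h)^{1/2}\lesssim(\tau_\pi\wedge\tau_h)^{1/2}$.

For $L_3$, each summand is multiplied by $EJ\in[\rho^2,1]$, and $\tilde h_z$ is replaced by a weighted average of $h_z$ over the cube. In that case $\bar a_z=O(\ell^s)$. On $\mathcal M_\omega$, the target of $L_2(\beta')$ is $(\beta-\beta')\Gamma^{-1}\sum'G_{11}G_{01}h_1+O(\epsilon)$, and $h_1\ge\gamma$. By $(\ast)$ there is a constant $C_0$, depending only on the constants of the model, such that
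$$\begin{aligned}
|\hat\beta_1-\beta|&\le C_0\{\epsilon+\nu+(\tau_\pi\wedge\tau_h)^{1/2}\}&&\text{on }\mathcal M,\\
|\hat\beta_3-\beta|&\le C_0\{\epsilon+\nu+\ell^s\tau_\pi^{1/2}\}&&\text{on }\mathcal M,\\
|\hat\beta_2-\beta|&\le C_0(\epsilon+\nu)&&\text{on }\mathcal M_\omega.
\end{aligned}\tag{7}$$

With $\epsilon=n^{-r_2}$ we have $\Gamma\gtrsim\epsilon^{-2}$. The first line of (7) then gives the rate on $\mathcal M_\pi\cup\mathcal M_h$.

Consider the second estimator of section 4.2. On $\mathcal M_\pi$, its interval has radius at most $C_0\ell^s\nu^{1/2}$ and its center is within $C_0(\epsilon+\nu)$ of $\beta$. On $\mathcal M_\omega$, the error of the projection is at most $|\hat\beta_2-\beta|$ plus the distance from $\beta$ to the interval. Since $\tau_\pi^{1/2}\le(\hat\tau_\pi)_+^{1/2}+\nu^{1/2}$, the error in both cases is $\lesssim\epsilon+\nu+\ell^s\nu^{1/2}$. The risk is $\lesssim\epsilon^2+\ell^{2s}\epsilon\lesssim\epsilon^2$, because $\ell^{2s}\asymp n^{-2s/d}\le n^{-r_2}$.

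For the third estimator, the same argument with the first line of (7) bounds the error by a multiple of $\epsilon+\nu+\nu^{1/2}$ on $\mathcal M_\pi\cup\mathcal M_h\cup\mathcal M_\omega$. With $\epsilon=n^{-2s/(4s+d)}$ we have $\Gamma\gtrsim\epsilon^{-4}$, so the risk is again $\lesssim\epsilon^2$.

*Lower bound for line (i).* Use the working functions (1), and binary $Y$ and $A$ that are independent given $V$. Let all four working functions be correct, and compare $\beta=1$ with $\beta=1+c_0n^{-1/2}$. This gives the bound $1/n$ in every $\mathcal M_C$.

*Lower bound for line (ii).* A set $C$ that violates line (i) is contained in $\{\pi,h\}$, $\{h,f\}$ or $\{\omega,f\}$, and $\mathcal M_C$ contains the corresponding model. In each case we convert a record $(S,X,W)$ of a sign model with $K=2$ into an IV record. The conversion uses only known probabilities.

(a) For $\{\pi,h\}$, set $Z=1(S=1)$ and let $R$ be a fair coin. Draw $Y$ with mean $\tilde h_Z+(2Z-1)W/4$ if $R=1$, and $A$ with mean $\tilde h_Z$ if $R=0$. Then (5) with $\theta=0$ is A1 with $\beta=1+b'/2$.

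(b) For $\{h,f\}$, let $Z$ be a fair coin, and set $R=1$ exactly when $Z=1(S=1)$. Draw the responses as in (a). Again $\beta=1+b'/2$.

(c) For $\{\omega,f\}$, let $Z$ be a fair coin and $R=1(S=1)$. The response is zero if $Z=0$, and has mean $3/4+(2R-1)W/4$ if $Z=1$. Then (5) with $\theta=(0,1/3)$ is A1 with $\omega=0$ and $\beta=1+b'/3$.

Assumptions A2–A5 hold when $\tau$ and $\Lambda'$ are small. Lemmas A2 and A5(i) give the bound $n^{-2r_2}$.

*Lower bound for line (iv).* Here the union contains $\mathcal M_f$.

(d) Let sources $1,\dots,4$ correspond to $(R,Z)=(1,1),(1,0),(0,1),(0,0)$. Draw the response with mean
$$\frac{3+W}4,\qquad\frac{1-W}4,\qquad\frac{3-W}4,\qquad\frac{1+W}4,$$
respectively. Then (5) with $\theta=(0,0,1/2,1/2)$ is A1 with $\beta=1+b'/2$.

If $q(\cdot,x)$ lies in $\mathcal H=\{q_1+q_3=q_2+q_4\}$, then $f=1/2$. No two coordinates are proportional on $\mathcal H$. Lemmas A2 and A5(i) give the bound $n^{-2r_4}$.

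*Lower bound for line (iii).* If line (ii) fails, then $\mathcal C$ contains a subset of $\{\omega,f\}$ and a subset of $\{h,f\}$. It suffices to place one prior in $\mathcal M_{\{h,f\}}$ and the other in $\mathcal M_{\{\omega,f\}}$.

Apply Lemma A3 with $K=4$ and the subspace $\mathcal H$ above. With subscripts denoting $(c,e)$, put
$$v(q)=\kappa^{-1}\{E_{\mathbf 1,\kappa}(a\mid q)-E_{\mathbf 1,0}(a\mid q)\}.$$
Then $v$ is bounded and $\sum_jv_j=1$. Moreover $E^Dv_j=0$ whenever $D$ consists of at most three records at one site and includes source $j$.

Let $\epsilon=n^{-r_*}$, $b=c_0\epsilon$ and $\beta_1=1+b/2$. Take $M\asymp\epsilon^{-d/s}$ sites on a grid, draw $q$ independently at each, and set
$$\begin{aligned}
\mu^{(1)}&=b\,\big(3/2-v_3,\ -1/2-v_4,\ v_3/\beta_1,\ v_4/\beta_1\big),\\
\mu^{(0)}&=\mu^{(1)}-b\,\big(v_1,\ v_2,\ v_3/\beta_1,\ v_4/\beta_1\big).
\end{aligned}$$
Convert the records as in (d).

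- Under $\mu^{(0)}$ we have $\mu_3=\mu_4=0$ and $\mu_1+\mu_2=0$. So $h=\tilde h$ and $\beta=1$.
- Under $\mu^{(1)}$ we have $3+\mu_1=\beta_1(3-\mu_3)$ and $1-\mu_2=\beta_1(1+\mu_4)$. So $\omega=0$ and $\beta=\beta_1$.

In both cases $f=\tilde f$. Extending $\omega$ in the first case, and $h-\tilde h$ in the second, by disjoint bumps gives A2 and A3 when $c_0$ is small.

At a site with $N\le3$ records, a sign pattern has probability
$$2^{-N}\Big\{1+\sum_iW_iE^D\mu_{j_i}+O(b^2)\Big\},$$
with no remainder if $N\le1$. The linear terms agree under the two priors. The divergence is therefore zero if $N\le1$ and $\lesssim b^4$ if $N\in\{2,3\}$. If $N\ge4$ it is $\lesssim Nb^2$, by (4). The expected total divergence is
$$\lesssim b^4M\lambda^2+b^2M\lambda^4\asymp c_0^4\,n^2\epsilon^{4+d/s}+c_0^2\,n^4\epsilon^{2+3d/s}\lesssim c_0^2,$$
by the definition of $r_*$. Pinsker's inequality and Lemma A2 give the bound $n^{-2r_*}$. ∎

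**Proof of result 4:**

The four models are nested. Let $\check\beta_1,\dots,\check\beta_4$ be their estimators from Result 3, with rates $\epsilon_1,\dots,\epsilon_4$. Start from $\check\beta_1$, and project successively onto the intervals $\check\beta_i\pm a_n\epsilon_i$ for $i=2,3,4$.

Suppose the $j$th model holds. By Chebyshev's inequality, with probability tending to one uniformly, $\beta$ lies in every interval with $i\ge j$. Projection onto an interval that contains $\beta$ cannot increase the error. The final error is therefore at most $|\check\beta_1-\beta|$ if $j=1$, and at most $2a_n\epsilon_j$ otherwise.

For the last claim, apply Lemma A2 to the priors for line (iii). Every estimator errs by at least $c_0n^{-r_*}/4$, with probability at least $1/4$, at some law in $\mathcal M_h\cup\mathcal M_\omega$. ∎

**Proof of result 5:**

Model $\mathcal M$ is an instance of (2) with $K=4$. Each of the following is an instance with $K=2$, after enlarging $B$ and $\Lambda$.

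- If $\pi$ is known, the sources are the values of $Z$, with $U=(2Z-1)RY/\pi$ and $T=(2Z-1)(1-R)A/(1-\pi)$.
- If $h$ is known, the sources are the values of $Z$ among records with $R=1$, with $U=(2Z-1)Y$ and $T=(2Z-1)h(V)$.
- If $\omega$ is known, the sources are the values of $R$ among records with $Z=1$, with $U=R\{Y-\omega(X)\}$ and $T=(1-R)A$.

Result 1 gives the upper bounds in (ii), and the root-$n$ bound when $s\ge d/2$. The proofs for line (i) of Result 3 hold for every $s$.

If $s<d/2$ and line (i) fails, conversions (a)–(c) and Lemma A5(i) give a risk $\gtrsim n^{-4s/(2s+d)}$, which is of larger order than $1/n$. This proves (i).

The lower bounds in (ii), for $s<d/2$, follow from Lemma A5(ii). Use conversions (a)–(c) with $K=2$, and conversion (d) with $K=4$ and no restriction on $q$. ∎
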